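\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LSE}{\operatorname{LSE}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cconc}{C_{\mathrm{conc}}}
\newcommand{\Ccov}{C_{\mathrm{cov}}}
\newcommand{\pmin}{\underline p}

\title{Reward Recovery in Inverse Reinforcement Learning\\
with Just One Geometric Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In maximum-entropy inverse reinforcement learning, a normalized reward can be
estimated by classification followed by fitted $Q$-evaluation. The main result
of van der Laan, Kallus, and Bibaut is a finite-sample bound for this procedure.
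We give a short, self-contained proof of it. The idea is to read every
regression step as one more estimate of the log-policy. Classification and
regression errors then become terms of a single geometric series, and the
original perturbation argument in a stationary norm is no longer needed. We
obtain the original bound with its exact constants, together with the
identification theorem and the modular bound behind it. The proof also gives
more: concentrability suffices in place of stationary coverage, and the
dependence on the smallest action probability $\pmin$ improves from
$\sqrt{1/\pmin}$ to $\sqrt{\log(e/\pmin)}$.
\end{abstract}

\section{Introduction}

An agent's choices are often recorded while its rewards are not. Inverse
reinforcement learning (IRL) infers the rewards from the choices. In the
maximum-entropy model \citep{ziebart}, or dynamic discrete choice with Gumbel
shocks \citep{rust}, choices determine the reward only up to potential-based
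shaping \citep{ng,cao}, and a normalization removes the ambiguity.

Van der Laan, Kallus, and Bibaut \citep{vkb} estimate the normalized reward by
\emph{Generalized Policy-to-$Q$-to-Reward} (GenPQR): fit the log-policy, run
fitted $Q$-evaluation (FQE), and center the result. Their main result
\citep[Theorem~4]{vkb} bounds its error. The proof propagates errors twice.
Regression errors are followed through the iterations in the norm of the data.
The policy error is moved into the norm of a stationary distribution, propagated
there by a contraction argument, and moved back.

We show that one propagation is enough. Each inexact regression step is an
\emph{exact} Bellman step for a perturbed log-policy. Likewise, the fixed point
for the fitted log-policy is the outcome of infinitely many exact steps. Placing
these steps before the regression steps gives one sequence of log-policies, all
close to the true one, and the $Q$-error is their discounted sum of errors plus
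an initialization term.

\textbf{Our contributions.}
First, we prove the finite-sample theorem of \citep{vkb} from this one identity
(Theorem~\ref{thm:main}). The modular bound \citep[Theorem~3]{vkb}, originally a
separate ingredient, becomes the case of zero iterations.

Second, we shorten two supporting arguments. Identification takes one
substitution, and the passage from $Q$-error to reward error takes one
application of the Cauchy--Schwarz inequality.

Third, the resulting bound is stronger. It requires no stationary distribution,
and its policy-error constant is logarithmic in the smallest action probability.
The appendices contain complete proofs, which rely on none of the cited results.

\subsection{Related Work}

\textbf{Identification under a normalization.}
Recovering rewards from choice probabilities and an anchor action goes back to
Hotz and Miller \citep{hotz} and Magnac and Thesmar \citep{magnac}; see
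\citep{kang} for an exposition. Theorem~\ref{thm:id} below is
\citep[Theorem~1]{vkb}, and versions of it appear in \citep{vbk,tran}.

\textbf{Finite-sample reward recovery.}
GenPQR extends the anchor-action method DeepPQR \citep{geng}. Later work treats
efficient inference \citep{vbk}, minimax estimators for reward transfer
\citep{hao}, and multi-task models analyzed with known transitions \citep{tran}.
We know of no proof of the bound for GenPQR with FQE other than the original.

\textbf{Error propagation.}
Unrolling an inexact Bellman recursion under concentrability is standard
\citep{munos,le}, and \citep{vkb} does so for the regression errors. Treating an
inexact computation as an exact one on perturbed inputs is backward error
analysis \citep{wilkinson}. Our observation is that the same expansion also
carries the policy error.

\textbf{Elementary inequalities.}
The centering inequality \eqref{eq:center} is proved in \citep{vkb}. It also
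follows from the classical fact that a nontrivial projection in Hilbert space
and its complement have equal norms \citep{szyld}. The logarithmic constant in
\eqref{eq:kl} is classical too; see Yang and Barron \citep{yang}. We prove both
inequalities directly.

\section{Problem Setup}

The setting is that of \citep{vkb}. A Markov decision process has a measurable
state space, a finite action set, transition kernel $P$, and discount
$\gamma\in[0,1)$. The data are $n$ transitions $(s_i,a_i,s_i')$ with
$(s_i,a_i)\sim\nu:=\rho\otimes\pi$ and $s_i'\sim P(\cdot\mid s_i,a_i)$. Here
$\rho$ is a state distribution and $\pi$ is the behavior policy. As in
\citep{vkb}, we assume throughout that $u^\star:=\log\pi$ is bounded and that
$\nu P\ll\rho$. Identities hold $\nu$-almost everywhere, and $\|\cdot\|$ and
$\|\cdot\|_\infty$ are the norms of $L^2(\nu)$ and $L^\infty(\nu)$.

A normalization consists of a policy $\mu$ and a bounded state function $g$. Put
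\[
\mu f(s):=\sum_a\mu(a\mid s)f(s,a),\qquad
Pc(s,a):=\E[c(s')\mid s,a],\qquad
\LSE f(s):=\log\sum_a e^{f(s,a)}.
\]
Let $M:=P\mu$. Because $\pi>0$ and $\nu P\ll\rho$, this Markov operator is well
defined on $L^\infty(\nu)$, where its norm is one. Hence, for bounded $u$, the
Bellman map $\mathcal T_uf:=u-g+\gamma Mf$ has exactly one bounded fixed point,
\begin{equation}\label{eq:Q}
Q_u:=\sum_{m\ge0}(\gamma M)^m(u-g).
\end{equation}
This is $Q^\mu_{u-g}$ in the notation of \citep{vkb}. We abbreviate
$Q^\star:=Q_{u^\star}$.

\textbf{Main problem.}
The target is the reward--value pair that solves
\begin{equation}\label{eq:irl}
\max_{r,v}\ \E_\nu\bigl[r+\gamma v-\LSE(r+\gamma v)\bigr]
\qquad\text{subject to}\qquad
v=P\LSE(r+\gamma v),\quad \mu r=g.
\end{equation}

\textbf{Continuous actions.}
If the policies are densities with respect to a finite reference measure, read
sums over actions as integrals and scale that measure so that $\pi\le1$. The
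proofs are then unchanged.

\section{From log-policies to normalized rewards}

The substitution $Q=r-g-\LSE(r+\gamma v)$ linearizes \eqref{eq:irl}: the
log-policy induced by a feasible pair becomes $Q+g-\gamma MQ$. Setting it equal
to $u^\star$ gives the following result.

\begin{theorem}[Identification]\label{thm:id}
Problem \eqref{eq:irl} has exactly one bounded solution, namely
\[
r^\star=Q^\star-\mu Q^\star+g,\qquad v^\star=-MQ^\star.
\]
In particular, $\gamma v^\star=u^\star-g-Q^\star$.
\end{theorem}

\section{The algorithm and its implied log-policies}

Given a function class $\mathcal F$ and $K\ge1$, GenPQR with FQE \citep{vkb}
proceeds as follows.
\begin{enumerate}
\item Fit a policy $\hat\pi$. Set $\hat u=\log\hat\pi$ and $\hat Q^{(0)}=0$.
\item For $k=1,\dots,K$, obtain $\hat Q^{(k)}\in\mathcal F$ by regressing
$\hat u(s_i,a_i)-g(s_i)+\gamma\mu\hat Q^{(k-1)}(s_i')$ on $(s_i,a_i)$.
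\item Return $\hat r=\hat Q^{(K)}-\mu\hat Q^{(K)}+g$.
\end{enumerate}
For the analysis, define the \emph{implied log-policies}
\begin{equation}\label{eq:uk}
u_k:=
\begin{cases}
\hat Q^{(k)}+g-\gamma M\hat Q^{(k-1)}, & 1\le k\le K,\\
\hat u, & k\le0.
\end{cases}
\end{equation}
Their exponentials need not sum to one. What matters is that
$\hat Q^{(k)}=\mathcal T_{u_k}\hat Q^{(k-1)}$ holds exactly for $1\le k\le K$.

\section{Theoretical Guarantees}

\subsection{A deterministic bound for any sequence of iterates}

\begin{assumption}[Concentrability]\label{as:conc}
The constants $C_{\mu/\pi}:=\|\mu/\pi\|_\infty$ and
$\Cconc:=\sup_{m\ge0}\|d(\nu M^m)/d\nu\|_\infty$ are finite.
\end{assumption}

Under this assumption, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\|M^mf\|^2\le\int f^2\,d(\nu M^m)\le\Cconc\|f\|^2.
\end{equation}
So \eqref{eq:Q} also defines the unique fixed point of $\mathcal T_u$ in
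$L^2(\nu)$ when $u\in L^2(\nu)$. Write
\[
\kappa:=1+\sum_{m\ge1}\gamma^m\sqrt{\Cconc}
=1+\frac{\gamma\sqrt{\Cconc}}{1-\gamma}.
\]

\begin{theorem}[Reward error from implied log-policies]\label{thm:det}
Let Assumption~\ref{as:conc} hold, let $K\ge0$, and let
$\hat u,\hat Q^{(0)},\dots,\hat Q^{(K)}$ be any functions in $L^2(\nu)$. Then
$\hat r=\hat Q^{(K)}-\mu\hat Q^{(K)}+g$ satisfies
\[
\|\hat r-r^\star\|
\le\sqrt{C_{\mu/\pi}}\,
\Bigl\{\gamma^K\|M^K(\hat Q^{(0)}-Q_{\hat u})\|
+\kappa\max_{k\le K}\|u_k-u^\star\|\Bigr\}.
\]
\end{theorem}

For $K=0$, the braces contain
$\|\hat Q^{(0)}-Q_{\hat u}\|+\kappa\|\hat u-u^\star\|$ with $\hat Q^{(0)}$
arbitrary. This is the modular bound \citep[Theorem~3]{vkb}, with $\Cconc$ in
place of the constant $\Ccov\ge\Cconc$ defined below.

\subsection{Generalization conditions}

The next two conditions are Assumptions~2 and~3 of \citep{vkb}, slightly
weakened: that paper also requires $\pi\ge\pmin$ and a uniform bound on
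$\mathcal F$.

\begin{assumption}[Classification]\label{as:pi}
There is a $\pmin>0$ for which, given any $\delta\in(0,1/2)$, the following
event has probability at least $1-\delta$:
\[
\hat\pi\ge\pmin
\qquad\text{and}\qquad
\E_{s\sim\rho}\,\KL\bigl(\pi(\cdot\mid s)\,\|\,\hat\pi(\cdot\mid s)\bigr)
\le\rho_\pi(n,\delta)^2.
\]
\end{assumption}

\begin{assumption}[Regression]\label{as:reg}
We have $0\in\mathcal F\subseteq L^\infty(\nu)$. Given any $1\le k\le K$ and
$\delta\in(0,1/2)$, the following event has probability at least $1-\delta$:
\[
\|\mathcal T_{\hat u}\hat Q^{(k-1)}-\hat Q^{(k)}\|^2
\le\inf_{f\in\mathcal F}\|\mathcal T_{\hat u}\hat Q^{(k-1)}-f\|^2
+\rho_Q(n,\delta)^2.
\]
\end{assumption}

\subsection{The finite-sample bound}

Let
$\varepsilon_{\mathcal F}:=\sup_{f\in\mathcal F}\inf_{f'\in\mathcal F}
\|\mathcal T_{u^\star}f-f'\|_\infty$ be the inherent Bellman error. The coverage
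condition in \citep[Assumption~1]{vkb} asks for a state distribution $d_\mu$,
stationary under $(\mu,P)$, such that
\begin{equation}\label{eq:cov}
\Ccov:=
\Bigl\|\frac{d(\nu P)}{dd_\mu}\Bigr\|_\infty
\Bigl\|\frac{dd_\mu}{d\rho}\Bigr\|_\infty
C_{\mu/\pi}<\infty.
\end{equation}
Part (b) of the next theorem is \citep[Theorem~4]{vkb}.

\begin{theorem}[Finite-sample reward recovery]\label{thm:main}
Let Assumptions~\ref{as:pi} and~\ref{as:reg} hold. Fix $\delta\in(0,1)$, and
write $\rho_\pi=\rho_\pi(n,\delta/2)$ and $\rho_Q=\rho_Q(n,\delta/(2K))$.

\smallskip\noindent
\textup{(a)} Under Assumption~\ref{as:conc}, with probability at least
$1-\delta$,
\[
\|\hat r-r^\star\|
\le\sqrt{C_{\mu/\pi}}\,
\Bigl\{\gamma^K\|\hat Q^{(0)}-Q_{\hat u}\|_\infty
+\kappa\Bigl(\varepsilon_{\mathcal F}+\rho_Q
+2\sqrt{2\log(e/\pmin)}\,\rho_\pi\Bigr)\Bigr\}.
\]
\textup{(b)} Under \eqref{eq:cov}, we have $1\le\Cconc\le\Ccov$ and, with
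probability at least $1-\delta$,
\begin{align*}
\|\hat r-r^\star\|
\le\sqrt{C_{\mu/\pi}}\,
\biggl\{&\sqrt{\Cconc}\,\gamma^K\|\hat Q^{(0)}-Q_{\hat u}\|_\infty
+\kappa(\varepsilon_{\mathcal F}+\rho_Q)\\
&+\sqrt{\frac{2}{\pmin}}
\Bigl(1+\kappa+\frac{\gamma\sqrt{\Ccov}}{1-\gamma}\Bigr)\rho_\pi\biggr\}.
\end{align*}
\end{theorem}

\textbf{Proof sketch.}
By the triangle inequality, every $u_k$ lies within
$\varepsilon_{\mathcal F}+\rho_Q+2\|\hat u-u^\star\|$ of $u^\star$. Bounding
$\|\hat u-u^\star\|$ by the divergence and applying Theorem~\ref{thm:det} gives
(a). Enlarging the constants gives (b). Appendix~\ref{app:main} has the full
proof.

\textbf{Discussion.}
Part (a) covers cases that \eqref{eq:cov} excludes. Suppose that the state space
is finite, that $\rho$ has full support, and that $\mu$ picks an anchor action
which resets the state to $s_0$. Then $\Cconc\le1/\min_{s,a}\nu(s,a)$. But
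$d_\mu$ is the point mass at $s_0$, so \eqref{eq:cov} fails unless every action
leads to $s_0$. The logarithm matters when there are many actions, because
$1/\pmin$ is at least their number.

\textbf{Comparison to the original proof.}
The whole perturbation analysis of $Q_{\hat u}-Q^\star$ is removed: the norm
$L^2(d_\mu\otimes\mu)$, its contraction property, the changes of measure into
and out of it, and the final merging of two error bounds. Identification no
longer uses a relaxed problem or a second Bellman equation on states. Centering
no longer uses an orthogonal decomposition with importance weights. We retain
three short steps from \citep[Lemmas~3--5]{vkb} and reprove them where they are
used: writing the divergence as the mean of $e^{-t}-1+t$, the triangle
inequality for one regression, and the comparison $\Cconc\le\Ccov$. The last
serves only to put our bounds in their original form.

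\textbf{Conclusion.}
The classifier and the regressions in GenPQR all estimate $u^\star$. Apart from
initialization, the reward error is at most $\kappa\sqrt{C_{\mu/\pi}}$ times the
error of the worst of these estimates.

\section*{Lay summary}
A recent method learns what an agent values by predicting its choices and then
running several regressions. Its accuracy was established by following the
errors of the two stages separately. We show that they can be treated as errors
of one kind and added up once. This gives a shorter proof and a guarantee that
applies more widely.

\appendix

\section{Identification}

\subsection{Proof of Theorem~\ref{thm:id}}

\begin{proof}
For a feasible pair, put $u=r+\gamma v-\LSE(r+\gamma v)$. Then $e^u$ is a policy,
and the objective equals $\E_\nu u^\star-\E_\rho\KL(\pi\,\|\,e^u)$. The
divergence term is positive unless $u=u^\star$. It therefore suffices to show
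that the stated pair is the one and only bounded feasible pair with $u=u^\star$.

Given such a pair, let $Q=r-g-\LSE(r+\gamma v)$. Since $\mu r=g$, we have
$\mu Q=-\LSE(r+\gamma v)$, and so
\[
r=Q-\mu Q+g,\qquad v=-MQ,\qquad u^\star=Q+g-\gamma MQ.
\]
The last equation forces $Q=Q^\star$. Conversely, the stated pair satisfies
$\mu r^\star=g$ and $r^\star+\gamma v^\star=u^\star-\mu Q^\star$. As
$\LSE u^\star=0$, this gives $\LSE(r^\star+\gamma v^\star)=-\mu Q^\star$, so the
pair is feasible and has $u=u^\star$.
\end{proof}

\section{Reward Recovery}

\subsection{Proof of Theorem~\ref{thm:det}}

\begin{proof}
Iterating $\hat Q^{(k)}=u_k-g+\gamma M\hat Q^{(k-1)}$ gives
\[
\hat Q^{(K)}=(\gamma M)^K\hat Q^{(0)}+\sum_{0\le m<K}(\gamma M)^m(u_{K-m}-g).
\]
By \eqref{eq:Q} and \eqref{eq:uk}, the missing terms $m\ge K$ of this sum add up
to $(\gamma M)^KQ_{\hat u}$. Subtracting the series \eqref{eq:Q} for $Q^\star$
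therefore yields
\begin{equation}\label{eq:key}
f:=\hat Q^{(K)}-Q^\star
=(\gamma M)^K(\hat Q^{(0)}-Q_{\hat u})
+\sum_{m\ge0}(\gamma M)^m(u_{K-m}-u^\star).
\end{equation}
Applying \eqref{eq:jensen} to the terms with $m\ge1$ bounds $\|f\|$ by the
expression in braces in the theorem.

By Theorem~\ref{thm:id}, $h:=\hat r-r^\star=f-\mu f$. Fix a state and write
$C=C_{\mu/\pi}$. The measure $\sigma=\pi-\mu/C$ on actions satisfies
$0\le\sigma\le\pi$ and has mass $1-1/C$. Since $\mu h=0$, Cauchy--Schwarz gives
$(\pi h)^2=(\sigma h)^2\le(1-1/C)\,\pi(h^2)$. Hence
\begin{equation}\label{eq:center}
\pi(h^2)\le C\Var_\pi(h)=C\Var_\pi(f)\le C\,\pi(f^2).
\end{equation}
Integrating against $\rho$ gives $\|h\|\le\sqrt C\,\|f\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
(a) With probability at least $1-\delta$, the event of Assumption~\ref{as:pi} at
level $\delta/2$ and the $K$ events of Assumption~\ref{as:reg} at level
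$\delta/(2K)$ all occur. We work on their intersection.

\emph{Classification.}
Let $L=\log(1/\pmin)\ge0$ and $t=u^\star-\hat u$, so that $t\le L$. From
$e^y\ge1+y$ we get $1-e^{-x}\ge x/(1+L)$ for $0\le x\le L$, and $1-e^{-x}\le x$
for $x\le0$. Integrating from $0$ to $t$ shows that
$t^2\le2(1+L)(e^{-t}-1+t)$. Since $\E_\nu e^{-t}=1$ and
$\E_\nu t=\E_\rho\KL(\pi\,\|\,\hat\pi)$,
\begin{equation}\label{eq:kl}
\Delta:=\|\hat u-u^\star\|\le\sqrt{2\log(e/\pmin)}\,\rho_\pi.
\end{equation}

\emph{Regression.}
Let $1\le k\le K$. Because $\hat Q^{(k-1)}\in\mathcal F$, the target
$\mathcal T_{\hat u}\hat Q^{(k-1)}
=\mathcal T_{u^\star}\hat Q^{(k-1)}+\hat u-u^\star$ is at $L^2(\nu)$-distance at
most $\varepsilon_{\mathcal F}+\Delta$ from $\mathcal F$. Its difference from
$\hat Q^{(k)}$ is $\hat u-u_k$, so Assumption~\ref{as:reg} gives
$\|\hat u-u_k\|\le\varepsilon_{\mathcal F}+\Delta+\rho_Q$. Thus
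\[
\|u_k-u^\star\|\le\varepsilon_{\mathcal F}+\rho_Q+2\Delta.
\]
This also holds for $k\le0$, where $u_k=\hat u$. Now (a) follows from
Theorem~\ref{thm:det}, from \eqref{eq:kl}, and from $\|M^Kf\|\le\|f\|_\infty$.

(b) Let $c=\|d(\nu P)/dd_\mu\|_\infty$. Then
$\nu M=(\nu P)\otimes\mu\le c\,(d_\mu\otimes\mu)$, and $d_\mu\otimes\mu$ is
invariant under $M$. Therefore
\[
\nu M^m\le c\,(d_\mu\otimes\mu)\le\Ccov\,\nu\qquad(m\ge1).
\]
Comparing masses gives $\Ccov\ge1$, and the density ratio at $m=0$ is one. So
$1\le\Cconc\le\Ccov$, and (a) applies. Its bound implies that of (b), because
$\sqrt{\Cconc}\ge1$, $\log(e/\pmin)\le1/\pmin$, and
$2\kappa\le1+\kappa+\gamma\sqrt{\Ccov}/(1-\gamma)$.
\end{proof}

\end{document}
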